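# A Short Proof of the Bias-Variance Bounds for Differentiated Off-Parameter Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic differentiation of particle filters brings gradient-based inference to partially observed Markov process models that are specified by a simulator. Tan et al. (2024) introduced a discounted score estimate, DMOP-$\alpha$, and their main theorem bounds its mean squared error. Their proof depends on a mixing theorem for the whole particle cloud and on bias estimates for particle genealogies. To avoid these tools, we assign each part of the Monte Carlo error to the sampling step that created it. The theorem then follows from three elementary lemmas and the orthogonality of martingale differences, with no appeal to outside results on particle systems. The argument works under the original assumptions and removes a factor $(1+\log J)^2$, where $J$ is the number of particles.

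## 1 Introduction

Partially observed Markov process (POMP) models describe stochastic dynamic systems that are seen only through noisy measurements. In many applications the latent process can be simulated but its transition density cannot be evaluated, so it is natural to estimate the score by differentiating a particle filter. Ignoring the resampling step gives an estimate with low variance and persistent bias (Naesseth et al., 2018). Following each particle's full ancestry gives a consistent estimate whose variance grows quickly with the number of observations, $N$ (Poyiadjis et al., 2011; Ścibior and Wood, 2021).

The *Differentiated Measurement Off-Parameter* (DMOP) filter of Tan et al. (2024) moves between these extremes using a discount factor $\alpha\in[0,1]$. Nemeth et al. (2016) had used the same discounting for models with tractable densities, and observed empirically that the variance grows linearly in $N$. Theorem 5 of Tan et al. (2024) quantifies the bias-variance tradeoff for finite $N$ and $J$. Its proof, the only one we know of, occupies their Sections S6 and S7. That proof truncates the estimate at each lag, separates the gradients by age, and bounds each finite window using published estimates for the laws of one and two particle paths. It then controls covariances between windows with Davydov's inequality and the forgetting theorem of Karjalainen et al. (2023). The logarithmic mixing time in that theorem enters the final bound.

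We give a direct proof (Theorem 2) that needs neither the window estimates nor the covariance estimates. Only the latent process is required to forget its past, and only in the forward direction.

The devices we use have a substantial history. Writing a particle error as a sum of local sampling errors is standard (Del Moral and Guionnet, 2001; Del Moral, 2004). Olsson et al. (2008) applied it term by term to fixed-lag smoothers, and Tan et al. (2024) use it for the bias of a single filter average. Del Moral et al. (2010) and Dubarry and Le Corff (2013) combined it with martingale arguments to obtain mean squared error of order $N/J+N^2/J^2$ for backward smoothers. Closest in method is Del Moral et al. (2026), who group the local errors of overlapping genealogical windows by sampling time, for time-homogeneous models and a fixed window length. Our contribution is to show that this grouping proves the DMOP-$\alpha$ bounds, where the model varies with time, all lags contribute, and each gradient depends on the entire simulated history.

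## 2 Problem Setup

Let $\omega_0,\omega_1,\dots$ be independent simulator draws whose laws do not depend on the parameter $\theta\in\mathbb R^p$. We call $Z_n=(\omega_0,\dots,\omega_n)$ the *history* at time $n$. The initial state $X_0^\theta$ is a function of $(\theta,\omega_0)$, and
$$X_n^\theta=\mathtt{process}_n(X_{n-1}^\theta;\theta,\omega_n).$$
The observations $y_1^*,\dots,y_N^*$ are fixed, so the measurement density $g_n^\theta=f_{Y_n|X_n}(y_n^*\mid X_n^\theta;\theta)$ is a function of $Z_n$. Set $g^\theta_{n:t}=g^\theta_n\cdots g^\theta_t$, with empty products equal to one. Writing $\mathbb E_\omega$ for integration over the draws, the log-likelihood is $\ell(\theta)=\log\mathbb E_\omega[g_{1:N}^\theta]$.

Derivatives hold the draws fixed and are evaluated at a baseline parameter $\theta=\phi$, where we drop the superscript. The measurement gradients and the posterior law of the draws are
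$$h_s=\nabla_\theta\log g_s^\theta,\qquad \rho_t(F)=\frac{\mathbb E_\omega[g_{1:t}F]}{\mathbb E_\omega[g_{1:t}]}.$$
We use $\mathbb E$ for expectation over the particle filter, $\nu(F)$ for $\int F\,d\nu$, and $\operatorname{osc}F$ for $\sup F-\inf F$. Also, $x_+=\max(x,0)$ and $0^0=1$.

## 3 The Discounted Score Estimate

Algorithm 1 gives the filter of Tan et al. (2024) in terms of histories. The DMOP-$\alpha$ estimate $\nabla_\theta\hat\ell_J^\alpha$ is the gradient of its output at $\theta=\phi$, with the draws and resampling indices held fixed.

> **Algorithm 1** (MOP-$\alpha$, multinomial resampling, after-resampling estimate).
>
> **Initialize** independent histories $Z^F_{0,j}$ and weights $w^F_{0,j}=1$, for $j=1,\dots,J$.
>
> **For** $n=1,\dots,N$:
> 1. Append a fresh draw to $Z^F_{n-1,j}$ to form $Z^P_{n,j}$. Set $w^P_{n,j}=(w^F_{n-1,j})^\alpha$ and $g^\theta_{n,j}=g_n^\theta(Z^P_{n,j})$.
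> 2. Draw $k_1,\dots,k_J$ independently with $\mathbb P(k_j=m)\propto g^\phi_{n,m}$.
> 3. Set $Z^F_{n,j}=Z^P_{n,k_j}$ and $w^F_{n,j}=w^P_{n,k_j}\,g^\theta_{n,k_j}/g^\phi_{n,k_j}$.
> 4. Set $L_n^A=\big(J^{-1}\sum_j g^\phi_{n,j}\big)\sum_j w^F_{n,j}\big/\sum_j w^P_{n,j}$.
>
> **Return** $\hat\ell_J^\alpha(\theta)=\sum_{n=1}^N\log L_n^A$.

Let $\rho_t^J$ be the empirical measure of $Z^F_{t,1},\dots,Z^F_{t,J}$. For $1\le s\le t\le N$, define
$$c_{s,t}=\begin{cases}(1-\alpha)\alpha^{t-s},&t<N,\\ \alpha^{N-s},&t=N,\end{cases}\qquad\text{so that}\qquad\sum_{t=u}^Nc_{s,t}=\alpha^{u-s}\quad(s\le u\le N).\tag{1}$$

**Theorem 1 (Functional Form of DMOP-$\alpha$).** *For $0\le\alpha\le1$,*
$$\nabla_\theta\hat\ell^\alpha_J=\sum_{1\le s\le t\le N}c_{s,t}\,\rho_t^J(h_s).$$

Thus each $h_s$ is averaged over the ancestral lines that survive for a geometrically distributed time. This identity is in Tan et al. (2024, Section S7), and its population form appears in Nemeth et al. (2016, Lemma 5.1). We include the short calculation in Section S1.

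## 4 Theoretical Analysis of DMOP-$\alpha$

We keep the assumption labels of Tan et al. (2024), listing only the parts that we use. In particular, their conditions on second derivatives are not needed. All bounds are uniform over times, states and draws.

- **(A2) Bounded Process Model.** The transition densities of $X_n$ take values in $[\underline M,\bar M]\subset(0,\infty)$.
- **(A3) Bounded Measurement Model.** Uniformly for $\theta$ near $\phi$, the measurement densities take values in $[\underline G,\bar G]\subset(0,\infty)$ and the coordinates of $\nabla_\theta\log g_n^\theta$ are bounded. We write $G'$ for the latter bound at $\phi$.
- **(A5) Differentiability.** With the draws fixed, $X_n^\theta$ and $\log g_n^\theta$ are $C^1$ in $\theta$.
- **(A6) Sensitivity Decay.** Each simulator step is continuously differentiable in the previous state. When $\log g_s$ is viewed as a function of the state $x_u$ at a time $u\le s$ and of the later draws, $\|\nabla_{x_u}\log g_s\|_2\le C\kappa^{s-u}$, with $0<\kappa<1$. The partial derivatives of $X_0^\theta$ and of $\mathtt{process}_u(x;\theta,\omega_u)$ in each coordinate of $\theta$ have norm at most $B$.
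- **(A6-J) Joint Mixing.** The function $\log f_{Y_n|X_n}(y_n^*\mid x;\theta)$ is continuously differentiable in $(x,\theta)$. The simulator updates the pair $(X_n,\partial_\theta X_n)$ by Markov transitions whose densities, with respect to a common finite measure, satisfy the bounds in (A2).

Put
$$\epsilon=\underline M/\bar M,\qquad R=\bar G/(\epsilon\,\underline G),\qquad K=\frac{CB}{(1-\kappa)G'}.$$
Under (A6-J), $\epsilon$ refers to the joint process and $K$ is not used. We may suppose $G'>0$, since otherwise the score and its estimate both vanish. The constants in $\lesssim$ depend only on $\epsilon$, $R$ and, under (A6), on $\kappa$ and $K$. As in Tan et al. (2024), they are model constants that do not depend on $N$, $J$ or $\alpha$.

**Theorem 2 (Error Bounds for DMOP-$\alpha$).** *Assume (A2), (A3), (A5), and one of (A6) and (A6-J). Let $H=\sum_{r=0}^{N-1}\alpha^r$. For all $N,J\ge1$ and $0\le\alpha\le1$,*
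$$\mathbb E\big\|\nabla_\theta\hat\ell_J^\alpha-\nabla_\theta\ell\big\|_2^2\lesssim pG'^2\left[\left(\frac NJ+\frac{N^2}{J^2}\right)H^2+N^2(1-\alpha)^2\right].\tag{2}$$
*In the undiscounted case,*
$$\mathbb E\big\|\nabla_\theta\hat\ell_J^1-\nabla_\theta\ell\big\|_2^2\lesssim pG'^2\min\{N^2,N^3/J\}.\tag{3}$$

Theorem 5 of Tan et al. (2024) consists of (3) together with (2) for $\alpha<1$, with $N(1+\log J)^2/J$ in place of $N/J$. It therefore follows from Theorem 2.

We outline the proof here and give it in full in Section S2. The sampling step at time $n$ affects an earlier gradient $h_s$ only through its remaining weight, $\alpha^{n-1-s}$. Its effect on a later gradient decays geometrically in $s-n$, because the model forgets. These effects add up to order $H$, so the step contributes an error of size $H/\sqrt J$ whose conditional mean has size $H/J$. The centered errors are orthogonal and give the term $NH^2/J$, while the conditional means give $N^2H^2/J^2$. The same forgetting property bounds the discount bias.

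## 5 Discussion

The estimates $\rho_t^J(h_s)$ share ancestors, which makes their covariances hard to control directly. Once the error is indexed by sampling time, this dependence no longer has to be studied. The proof uses so little about the particle system that it also covers stratified and residual resampling. It further gives (2) for the before-resampling estimate, which Tan et al. (2024) prefer in practice, and it recovers their consistency theorem. These consequences are verified at the end of Section S2.

The mixing assumptions remain strong, and systematic resampling is not covered. We do not claim that the dependence on $H$ is optimal.

---

# Supporting Materials

## S1 Proof of Theorem 1 (Functional Form)

Let $A_n=\sum_{s=1}^n\alpha^{n-s}h_s$, so that $A_0=0$ and $A_n=\alpha A_{n-1}+h_n$. Algorithm 1 gives
$$\log w^F_{n,j}=\alpha\log w^F_{n-1,k_j}+\log g^\theta_{n,k_j}-\log g^\phi_{n,k_j}.$$
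By induction, $\nabla_\theta\log w^F_{n,j}=A_n(Z^F_{n,j})$. Every weight equals one at $\theta=\phi$, and hence
$$\nabla_\theta\log L_n^A=\rho_n^J(A_n)-\alpha\rho_{n-1}^J(A_{n-1}).$$
The sum over $n$ is $(1-\alpha)\sum_{t<N}\rho_t^J(A_t)+\rho_N^J(A_N)$, which is the stated expression. $\square$

## S2 Proof of Theorem 2 (Bias-Variance Analysis)

We fix one coordinate of $\theta$, write $\partial$ for its derivative, and treat $h_s$ as a scalar with $|h_s|\le G'$. Summing over coordinates at the end supplies the factor $p$.

Let $S_n=X_n$ under (A6), and $S_n=(X_n,\partial_\theta X_n)$ under (A6-J). In both cases $g_n$ is a function of $S_n$, and given $Z_{n-1}$ the variable $S_n$ has a density $q_n(S_{n-1},\cdot)$ with values in $[\underline M,\bar M]$. We write $dx$ for the reference measure. For $n\ge1$ and $1\le t\le N$, define
$$\beta_{n,t}=\mathbb E_\omega[g_{n:t}\mid Z_n],\qquad\text{so that}\qquad\rho_t(F\mid Z_n)=\frac{\mathbb E_\omega[g_{n:t}F\mid Z_n]}{\beta_{n,t}}.\tag{S1}$$

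The first lemma is the classical forgetting property of the conditioned chain (Del Moral and Guionnet, 2001; Cappé et al., 2005, Section 4.3).

**Lemma S1 (Posterior Forgetting).** *The quantity $\beta_{n,t}$ is a function of $S_n$, and $\sup\beta_{n,t}\le R\inf\beta_{n,t}$. For bounded $f$ and $1\le n\le m\le N$,*
$$\operatorname{osc}\rho_t\big(f(S_m)\mid Z_n\big)\le(1-\epsilon)^{m-n}\operatorname{osc}f.$$

*Proof.* We have $\beta_{n,t}=1$ for $n>t$, and $\beta_{t,t}=g_t$. For $n<t$, backward induction gives
$$\beta_{n,t}=g_n\int q_{n+1}(S_n,x)\,\beta_{n+1,t}(x)\,dx.$$
The two factors vary by ratios of at most $\bar G/\underline G$ and $1/\epsilon$, which proves the first claim. Next, (S1) gives
$$\rho_t\big(f(S_{n+1})\mid Z_n\big)=\frac{\int q_{n+1}(S_n,x)\,\beta_{n+1,t}(x)f(x)\,dx}{\int q_{n+1}(S_n,x)\,\beta_{n+1,t}(x)\,dx}.$$
For every value of $S_n$, this Markov kernel dominates $\epsilon$ times the probability measure proportional to $\beta_{n+1,t}(x)\,dx$. Only the remaining mass $1-\epsilon$ depends on $S_n$, so the kernel contracts oscillations by the factor $1-\epsilon$. Iterating with the tower property proves the second claim. $\square$

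The next lemma is the only place where the alternatives (A6) and (A6-J) need separate treatment. It starts from the chain-rule expansion of Tan et al. (2024), which we cut once, halfway between $n$ and $s$.

**Lemma S2 (Forgetting for Measurement Gradients).** *There is a model constant $\lambda\in[0,1)$ such that, for $1\le s\le t\le N$ and $n\ge1$,*
$$\operatorname{osc}\rho_t(h_s\mid Z_n)\lesssim G'\lambda^{(s-n)_+}.$$

*Proof.* For $n\ge s$ the oscillation is at most $2G'$, so let $n<s$. Under (A6-J), the chain rule shows that $h_s$ is a function of $S_s$, and Lemma S1 gives the result with $\lambda=1-\epsilon$.

Under (A6), let $d_0=\partial X_0^\theta$. For $u\ge1$, let $d_u$ be the partial parameter derivative of $\mathtt{process}_u(x;\theta,\omega_u)$ at $x=X_{u-1}$. The chain rule gives
$$h_s=\partial\log f_{Y_s|X_s}(y_s^*\mid x;\theta)\big|_{x=X_s}+\sum_{u=0}^s(\nabla_{x_u}\log g_s)^{\mathsf T}d_u.$$
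Put $m=\lfloor(n+s)/2\rfloor$, and let $V$ be the part of the sum with $u\le m$. By (A6), $|V|\le KG'\kappa^{s-m}$.

Both $h_s-V$ and $g_{m:t}$ are functions of $X_m$ and the draws after time $m$. By (S1), therefore, $\rho_t(h_s-V\mid Z_m)=f(X_m)$ for a function $f$ with $|f|\le(1+K)G'$. The tower property and Lemma S1 give
$$\operatorname{osc}\rho_t(h_s\mid Z_n)\le2(1+K)G'(1-\epsilon)^{m-n}+2KG'\kappa^{s-m}.$$
Both exponents are at least $(s-n-1)/2$, so we can take $\lambda=\max(1-\epsilon,\kappa)^{1/2}$. $\square$

The last lemma is the familiar error bound for self-normalized importance sampling; see, for example, Agapiou et al. (2017).

**Lemma S3 (One Sampling Step).** *Let $\nu^J$ be the empirical measure of $J$ independent variables whose laws average to $\nu$. Let $f$ be bounded, and let $\beta>0$ satisfy $\sup\beta\le R\inf\beta$. Then*
$$e=\frac{\nu^J(\beta f)}{\nu^J(\beta)}-\frac{\nu(\beta f)}{\nu(\beta)}\qquad\text{satisfies}\qquad\|e\|_{L^2}\le\frac{R\operatorname{osc}f}{\sqrt J},\qquad|\mathbb Ee|\le\frac{R^2\operatorname{osc}f}{J}.$$

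*Proof.* For bounded $F$, the average $\nu^J(F)$ has mean $\nu(F)$ and variance at most $\sup F^2/J$. Rescale $\beta$ so that $1\le\beta\le R$, and shift $f$ so that $\nu(\beta f)=0$. Then $|f|\le\operatorname{osc}f$ and $|e|\le|\nu^J(\beta f)|$, which gives the first bound. Since $e\,\nu^J(\beta)=\nu^J(\beta f)$ has mean zero,
$$|\mathbb Ee|\le\nu(\beta)\,|\mathbb Ee|=\big|\mathbb E\big[e\,\{\nu(\beta)-\nu^J(\beta)\}\big]\big|\le\|e\|_{L^2}\,R/\sqrt J.\qquad\square$$

**Proof of Theorem 2.** We compare both the score and its estimate with the population discounted score,
$$D^\alpha=\sum_{1\le s\le t\le N}c_{s,t}\,\rho_t(h_s).$$

*Step 1: the discount bias.* By (A3) and (A5) we may differentiate under $\mathbb E_\omega$, obtaining $\partial\ell=\sum_s\rho_N(h_s)$. For $s\le t<N$, write $\beta=\beta_{t+1,N}$. Then $\rho_N(h_s)=\rho_t(h_s\beta)/\rho_t(\beta)$. Because $h_s$ is a function of $Z_s$, Lemma S1 gives
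$$|\rho_N(h_s)-\rho_t(h_s)|=\frac{\big|\rho_t\big(h_s\{\rho_t(\beta\mid Z_s)-\rho_t(\beta)\}\big)\big|}{\rho_t(\beta)}\le G'R\,(1-\epsilon)^{t+1-s}.$$
By (1), $\sum_tc_{s,t}=1$ for each $s$, and $c_{s,t}\le1-\alpha$ for $t<N$. Hence
$$|\partial\ell-D^\alpha|\le\sum_{s\le t<N}c_{s,t}\,|\rho_N(h_s)-\rho_t(h_s)|\le\frac{R}{\epsilon}\,G'N(1-\alpha).\tag{S2}$$

*Step 2: local sampling errors.* Let $\eta_n^J$ be the empirical measure of $Z^P_{n,1},\dots,Z^P_{n,J}$. We include $n=N+1$ by appending an unused draw to each $Z^F_{N,j}$. Appending a draw does not change $h_s$, so $\rho_t^J(h_s)=\eta^J_{t+1}(h_s)$ for all $s\le t\le N$.

Let $\mathcal F_n$ be generated by the prediction histories through time $n$, with $\mathcal F_0$ trivial. Given $\mathcal F_{n-1}$, the $Z^P_{n,j}$ are independent with a common law $\mu_n$. Here $\mu_1$ is the law of $Z_1$, and
$$\mu_{n+1}(F)=\eta_n^J\big(g_n\,\mathbb E_\omega[F\mid Z_n]\big)\big/\eta_n^J(g_n).\tag{S3}$$
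Fix $s\le t$. For $1\le n\le t+1$ and a law $\nu$ on time-$n$ histories, define
$$\Lambda_n(\nu)=\frac{\nu\big(\mathbb E_\omega[g_{n:t}h_s\mid Z_n]\big)}{\nu\big(\mathbb E_\omega[g_{n:t}\mid Z_n]\big)},\qquad e_{n,s,t}=\Lambda_n(\eta_n^J)-\Lambda_n(\mu_n).$$
We have $\Lambda_1(\mu_1)=\rho_t(h_s)$ and $\Lambda_{t+1}(\eta^J_{t+1})=\rho_t^J(h_s)$. Also, (S3) gives $\Lambda_{n+1}(\mu_{n+1})=\Lambda_n(\eta_n^J)$ for $n\le t$. The local errors therefore telescope:
$$\rho_t^J(h_s)-\rho_t(h_s)=\sum_{n=1}^{t+1}e_{n,s,t}.\tag{S4}$$
By (S1), $e_{n,s,t}$ is the error in Lemma S3 with $\beta=\beta_{n,t}$ and $f=\rho_t(h_s\mid Z_n)$. Applying that lemma conditionally on $\mathcal F_{n-1}$, with the bounds from Lemmas S1 and S2, yields
$$\|e_{n,s,t}\|_{L^2}\lesssim\frac{G'\lambda^{(s-n)_+}}{\sqrt J},\qquad\big|\mathbb E[e_{n,s,t}\mid\mathcal F_{n-1}]\big|\lesssim\frac{G'\lambda^{(s-n)_+}}{J}.\tag{S5}$$

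*Step 3: group by sampling time.* Theorem 1 and (S4) give
$$\partial\hat\ell_J^\alpha-D^\alpha=\sum_{n=1}^{N+1}e_n,\qquad e_n=\sum_{s=1}^N\ \sum_{t=\max(s,n-1)}^Nc_{s,t}\,e_{n,s,t},$$
and $e_n$ is $\mathcal F_n$-measurable. By the tail sums in (1), and since $H\ge1$,
$$\sum_{s=1}^N\ \sum_{t=\max(s,n-1)}^Nc_{s,t}\,\lambda^{(s-n)_+}=\sum_{s=1}^{n-1}\alpha^{n-1-s}+\sum_{s=n}^N\lambda^{s-n}\le H+\frac1{1-\lambda}\lesssim H.$$
Write $b_n=\mathbb E[e_n\mid\mathcal F_{n-1}]$. The triangle inequality and (S5) now give $\|e_n\|_{L^2}\lesssim G'H/\sqrt J$ and $|b_n|\lesssim G'H/J$. The martingale differences $e_n-b_n$ are orthogonal, and $\|e_n-b_n\|_{L^2}\le\|e_n\|_{L^2}$. Thus
$$\big\|\partial\hat\ell_J^\alpha-D^\alpha\big\|_{L^2}\le\Big(\sum_n\|e_n\|_{L^2}^2\Big)^{1/2}+\sum_n\|b_n\|_{L^2}\lesssim G'H\left(\sqrt{\frac NJ}+\frac NJ\right).$$
Adding (S2), squaring, and summing over coordinates proves (2).

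*Step 4: the case $\alpha=1$.* Here $H=N$. If $J\ge N$, the bracket in (2) is at most $2N^3/J$, and $N^3/J$ is the minimum in (3). If $J<N$, the minimum is $N^2$, and we use the pathwise bound
$$|\partial\hat\ell_J^1-\partial\ell|=\Big|\sum_{s=1}^N\{\rho_N^J(h_s)-\rho_N(h_s)\}\Big|\le2NG'.$$
This proves (3). $\square$

**Remark (Other resampling schemes).** Lemma S3 requires only that the new histories be conditionally independent, with laws averaging to $\mu_n$. Stratified and residual resampling have this property, so Theorem 2 holds for both.

**Remark (The before-resampling estimate).** Replace $L_n^A$ by $L_n^B=\sum_jg^\theta_{n,j}w^P_{n,j}\big/\sum_jw^P_{n,j}$. Differentiating as in Section S1 gives $\partial\log L_n^B=\mu_{n+1}(A_n)-\alpha\rho^J_{n-1}(A_{n-1})$. The two score estimates therefore differ by $\sum_{n=1}^N(\eta^J_{n+1}-\mu_{n+1})(A_n)$. This is a sum of martingale differences with total second moment at most $NG'^2H^2/J$, so (2) also holds for the before-resampling estimate.

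**Remark (Strong consistency).** The proof of Lemma S3 bounds $|e_{n,s,t}|$ by the absolute value of a centered average of $J$ conditionally independent variables, each bounded by $2RG'$. Hoeffding's inequality gives $\mathbb P(|e_{n,s,t}|>\delta)\le2\exp\{-J\delta^2/(8R^2G'^2)\}$. By (S4) and the Borel–Cantelli lemma, $\partial\hat\ell_J^\alpha\to D^\alpha$ almost surely as $J\to\infty$. For fixed $N$ we may replace $R$ by $(\bar G/\underline G)^N$, so only (A3) and (A5) are needed. Since $D^1=\partial\ell$, this recovers Theorem 4 of Tan et al. (2024).
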